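# The State Cost of Precise Moore-Machine Filtering for Timed Patterns on Random Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *filter* for timed pattern matching is a finite-state Moore machine that masks events on their way to a monitor and never masks part of a match. Known filters overapproximate the pattern and come with no precision guarantee. We study how many states precision costs. Our filters are sound on every input. On a random source, with conditional densities bounded above and locally bounded below, they may pass a fraction $\varepsilon$ of all events needlessly. Let $\ell=\ln(1/\varepsilon)$.

For every timed automaton that is *mortal* (some word with generic timing occurs inside no match), $\exp((\frac14+o(1))\ell^2/\ln\ell)$ states suffice, whatever its number of clocks. A deterministic one-clock pattern attains the constant $\frac14$ on every i.i.d. source. For *non-punctual* patterns, which include all those with strict guards, mortality is necessary for masking infinitely many events. For non-punctual patterns of bounded duration and i.i.d. sources we prove a decidable gap: the optimal number of states is either $\varepsilon^{-d+o(1)}$, for a computable integer $d$ independent of the source, or $\exp(\Theta(\ell^2/\ln\ell))$. Without the duration bound, polynomial growth is undecidable.

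## I. Introduction

### A. Filtering for Timed Pattern Matching

Timed pattern matching looks for the segments of an event log that a given timed automaton (TA) accepts. In embedded systems the log may have to cross a narrow channel before it reaches the monitor. Waga and Hasuo [1] proposed to place a finite-state Moore machine in front of that channel. It reads letters and dwell times and, after a fixed delay, declares each event *passed* or *masked*. It is *sound* if it passes all events that belong to matches.

Since TAs cannot be determinized in general [2], the filter of [1] uses a one-clock overapproximation [3]. The loss can be large: in one benchmark of [1], only 0.34% of the passed events belong to matches. *Completeness*, meaning that all other events are masked, is proved there only for finite untimed patterns.

### B. The Cost of Precision

Exact completeness is too much to ask of a finite-state machine, as the next example suggests.

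**Example I.1.** Let $\mathcal A_*$ be the following deterministic TA, with initial state $s_0$ and accepting state $s_3$:

$$s_0\xrightarrow{\mathtt a,\ x:=0}s_1,\qquad s_1\xrightarrow{\mathtt a}s_1,\qquad s_1\xrightarrow{\mathtt b,\ x<1}s_2,\qquad s_2\xrightarrow{\mathtt c,\ 1<x<2}s_3 .$$

After a burst of $\mathtt a$'s, the exact time of any one of them may decide whether a subsequent $\mathtt{bc}$ completes a match.

We therefore keep soundness on all inputs and measure imprecision on random ones. Let $M(\varepsilon)$ be the least number of states of a sound filter that needlessly passes at most a fraction $\varepsilon$ of the events. Is $M(\varepsilon)$ finite, how fast does it grow, and which feature of the pattern governs its growth?

### C. Contribution

Throughout, $\ell=\ln(1/\varepsilon)$ and $\varepsilon\to0$, with the pattern and the source fixed. Sources and the conditions on patterns are defined in §III-A.

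- **Asymptotic completeness.** For every mortal TA and every source, $\ln M(\varepsilon)\le(\frac14+o(1))\ell^2/\ln\ell$ (Thm. III.6). The leading term depends on neither the automaton nor the source.
- **Necessity of mortality.** If a non-punctual TA is not mortal, then every sound filter, even one with infinite memory, almost surely masks only finitely many events (Thm. III.7).
- **Optimality.** The pattern $\mathcal A_*$ attains the upper bound on every i.i.d. source (Thm. IV.4).
- **Classification.** We assign a *dimension* $d\in\mathbb N\cup\{\infty\}$ to each non-punctual mortal pattern. On i.i.d. sources, $M(\varepsilon)$ is polynomially bounded exactly when $d<\infty$. For bounded duration, $d$ is computable, and $M(\varepsilon)$ is $\varepsilon^{-d+o(1)}$ or $\exp(\Theta(\ell^2/\ln\ell))$ (Thm. IV.5). For unbounded duration, finiteness of $d$ is undecidable (Thm. IV.7).

The filters track a residual of the desired verdict function *exactly*, up to order-preserving changes of time. They approximate only the timestamps on which that residual depends, and they lower the accuracy during bursts. When the approximation leaves a comparison open, they pass events until they have recovered.

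### D. Organization

Section II introduces types and supports. Section III constructs the general filter, and §IV gives the lower bounds and the classification. Section V discusses related work and the origin of the tools used. Proofs are in the appendix.

## II. Preliminaries

An *event* is a pair $(a,\delta)\in\Sigma\times\mathbb R_{>0}$ of a letter and a dwell time, where $\Sigma$ is finite. A *word* is a finite sequence of events. A word with $n$ events has *timestamps* $\tau_0<\dots<\tau_n$, defined up to a common shift by $\tau_i-\tau_{i-1}=\delta_i$. Event $i$ occurs at $\tau_i$.

TAs are as in [1], [2]. They are nondeterministic, their guards compare clocks with natural numbers, and all clocks are zero at $\tau_0$. We fix a TA $\mathcal A$, its language $L$, and an integer $K\ge1$ that bounds its constants. An event with $\delta>K$ is a *gap*.

Two words have the same *type*, written $w\sim w'$, if they have the same letters and agree on the sign of $\tau_j-\tau_i-c$ for all $i<j$ and $c\in\{1,\dots,K\}$. The language $L$ is a union of types. If $u$ ends with a gap or $v$ begins with one, the types of $u$ and $v$ determine that of $uv$.

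A word is *generic* if no two of its timestamps differ by an integer. Its type is then an open set of dwell-time vectors, and we call it an *open type*. There are at most $(|\Sigma|4^K)^n$ open types of length $n$. Indeed, such a type is determined by its letters and the $K$ nondecreasing maps $j\mapsto\#\{i:\tau_i<\tau_j-c\}$.

In a concatenation $uz$ of a past $u$ and a future $z$, we place the last timestamp of $u$ at $0$. The *phase* of a timestamp $t$ is its fractional part $\{t\}$. Let $G$ be the group of increasing bijections $\pi$ of $\mathbb R$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. It acts on pasts and futures through their timestamps, and $(\pi u)(\pi z)\sim uz$. It acts on functions $F$ of futures by $(\pi F)(z)=F(\pi^{-1}z)$. A finite set $X\subset(0,1)$ *supports* $F$ if $\pi F=F$ for every $\pi$ that fixes $X$ pointwise.

Let $f$ be *type-invariant*, that is, a function on words that is constant on types. Its *residual* at $u$ is $f_u(z)=f(uz)$. Note that $f_{\pi u}=\pi f_u$. The following facts belong to the theory of automata with atoms [5]–[7]. We prove them in the form we need.

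**Lemma II.1 (supports).**

1. If $u\sim u'$, there is $\pi\in G$ with $uz\sim u'(\pi z)$ for all $z$. In particular $f_u$ and $f_{u'}$ lie in the same orbit.
2. Each $f_u$ has a least support $\operatorname{supp}f_u$. It consists of phases of timestamps of $u$ that lie in $(-K,0)$.
3. A residual is determined by its orbit and its least support.

**Lemma II.2 (one step).** Let $F$ be a residual with least support $X$, and let $F'(z)=F((a,\delta)z)$.

1. If $\delta>K$, then $F'$ has empty support and depends only on $a$ and the orbit of $F$.
2. If $\varphi=\{\delta\}\notin X\cup\{0\}$, then every point of $\operatorname{supp}F'$ is one of the *candidates* $\{x-\varphi\}$, $x\in X\cup\{0\}$. The orbit of $F'$, and which candidates belong to its support, depend only on the orbit of $F$, on $a$ and $\lfloor\delta\rfloor$, and on the position of $\varphi$ among the points of $X$.

## III. Precise Filtering I: All Mortal Patterns

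### A. Problem Formulation

As in the timed soundness theorem of [1], a *match* is a factor of the input that belongs to $L$. An event is *covered* if it lies in a match.

**Definition III.1 (filter).** A *filter with buffer size $N\ge1$* is a Moore machine with a finite state set $Q$, a measurable transition function $Q\times\Sigma\times\mathbb R_{>0}\to Q$, and outputs in $\{\mathsf{pass},\mathsf{mask}\}$. Its *verdict* on event $k$ is the output of the state reached after $k+N-1$ events. It is *sound* if it passes every covered event of every infinite input.

At the end of a finite log, undecided events are simply passed. As in [1], the events themselves wait in a delay line that the machine cannot read. We count the states of the machine, including any pending verdicts, and not the delay line.

**Definition III.2 (source, false-pass rate).** A *source* is a random infinite sequence of events such that, uniformly and conditionally on any past,

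- the next dwell time has a density bounded by a constant $B\ge1$;
- the joint density of the next letter and dwell time is bounded away from zero on each set $\Sigma\times(0,T]$.

We write $\lambda\le1$ for the lower bound on $\Sigma\times(0,K+1]$. The *false-pass rate* of a filter is

$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}\Pr[\text{event $k$ is passed but not covered}].$$

$M(\varepsilon)$ is the least number of states of a sound filter, with any buffer size, whose false-pass rate is at most $\varepsilon$.

Sources need not be stationary. A source is *i.i.d.* if its events are independent and identically distributed. An example is a superposition of independent Poisson streams, one for each letter. Almost surely, all factors of a source are generic.

**Definition III.3 (classes of patterns).** A *blocker* is a word that is not a factor of any word of $L$. The pattern

- is *mortal* if it has a generic blocker;
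- is *non-punctual* if every word of $L$ is a limit of generic words of $L$;
- has *bounded duration* if, for some $T$, all nonempty words of $L$ satisfy $\tau_n-\tau_1\le T$. In this case we take $K\ge T$.

Bounded duration implies mortality, since two gaps form a blocker. Strict guards make $L$ open and hence non-punctual. The three benchmark patterns of [1] are mortal and have strict guards.

By Lemma II.1(1) and its mirror image, the blockers form a union of types. For a mortal pattern, fix a generic blocker $\kappa$ that begins and ends with a gap. Fix also an open box $\mathcal K$ of dwell-time vectors inside its type. Given any past, the next $|\kappa|$ events form a word of $\mathcal K$ with probability at least some $\theta>0$. Let $\beta_N$ be the supremum, over all starting positions, of the probability that $N$ consecutive events are not a blocker. Then

$$\beta_N\le(1-\theta)^{\lfloor N/|\kappa|\rfloor},\qquad\text{and for bounded duration}\quad \beta_N\le\frac{(KB)^{N-1}}{(N-1)!}.\tag{1}$$

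The second bound is $B^{N-1}$ times the volume of a simplex.

### B. Construction of the Filter

A *standard interval* is an interval $[i2^{-j},(i+2)2^{-j}]\subseteq[0,1]$ with integers $i\ge0$ and $j\ge1$. For $0<w\le1$, every subinterval of $[0,1]$ of length at most $w$ lies in a standard interval of length between $w$ and $4w$. At most $4/w$ standard intervals have length at least $w$.

**Definition III.4 (tracker).** Let $\Phi$ be a type-invariant function with values in $\{\mathsf{pass},\mathsf{mask}\}$, let $N\ge1$, and let $0<\eta\le1$. Put

$$R=16KB,\qquad \eta_k=\min\{1,\ \eta\,k!/R^k\}.$$

Let $\mathcal O$ be the set of orbits of the residuals $\Phi_v$ with $v$ generic and $|v|\le2N$.

A state of the *tracker* is a tuple $(O,I_1,\dots,I_k)$. Here $O\in\mathcal O$, the number $k$ is the support size of the members of $O$, and the $I_i$ are standard intervals of length at least $\eta_k$. The output is the common value of the members of $O$ on the empty future. The initial state is the orbit of the residual at the empty word, with no intervals.

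On an event $(a,\delta)$ the tracker acts as follows.

1. If $\delta>K$, it obtains the new orbit from Lemma II.2(1).
2. If $\delta\le K$ and $\varphi=\{\delta\}$ lies in $\{0\}\cup I_1\cup\dots\cup I_k$, it *fails by collision*.
3. Otherwise it obtains the new orbit and the $k'$ surviving candidates from Lemma II.2(2), comparing $\varphi$ with $I_i$ in place of the $i$-th support point. The candidate from $0$ is the point $1-\varphi$. The others lie in the intervals $I_i-\varphi$ or $I_i-\varphi+1$. Each surviving point or interval, of length $w$, is enlarged to a standard interval of length between $w'=\max\{w,\eta_{k'}\}$ and $4w'$. The first suitable one in a fixed enumeration is used. The intervals are listed in the order of their candidates.

In cases 1 and 3, the tracker *fails by overflow* if the new orbit is not in $\mathcal O$.

The orbit holds all discrete information, and the intervals locate the support. The factor $k!$ in $\eta_k$ reflects that $k$ support points require a burst of $k$ events, which has probability at most $C^k/k!$. Thus the states with many intervals can afford coarse ones.

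**Proposition III.5.** Let $D\le2N$ be the largest support size in $\mathcal O$. There is a constant $C$, depending only on $\Sigma$, $K$ and $B$, such that the following hold.

1. If the tracker reads any word $v$ without failing, its output is $\Phi(v)$.
2. It has at most $C^N\max_{k\le D}\eta_k^{-k}$ states.
3. If a machine runs one tracker at a time on a source, starting it at arbitrary moments, then the probability of a collision at any given step is at most $C\eta$.

We now define the filter $\mathcal M_{\mathcal A,N,\eta}$. Let $\Phi(v)=\mathsf{mask}$ if $v$ ends with $yy'$, where $y$ and $y'$ are blockers of length $N$ and the first event of $y'$ is not covered within $yy'$. Otherwise let $\Phi(v)=\mathsf{pass}$. The filter has buffer size $N$. It runs the tracker for $\Phi$ and returns to the initial state on each failure.

### C. Properties of the Filter

**Theorem III.6 (soundness and asymptotic completeness).** For every TA $\mathcal A$, the filter $\mathcal M_{\mathcal A,N,\eta}$ is sound. For rational $\eta$ and $B$ it is computable, and its transitions only compare the dwell time with finitely many rational constants. If $\mathcal A$ is mortal, then for every source these filters achieve

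$$\ln M(\varepsilon)\le\Bigl(\frac14+o(1)\Bigr)\frac{\ell^2}{\ln\ell}$$

with buffer size $N=O(\ell)$.

Apart from computability, the proof uses only that $L$ is a union of types. For non-punctual patterns, the theorem covers every case in which filtering has a lasting effect:

**Theorem III.7 (necessity of mortality).** Let $\mathcal A$ be non-punctual and not mortal. On every source, every sound filter almost surely masks only finitely many events, even if it is allowed infinitely many states.

## IV. Precise Filtering II: The Dimension of a Pattern

### A. Dimension and Witnesses

In this section the pattern is non-punctual and mortal. Let $\bar L$ be the topological closure of $L$. Types are faces of a hyperplane arrangement, so $\bar L$ is again a union of types. It agrees with $L$ on open types, has the same blockers of open type, and obeys the same duration bounds.

**Definition IV.1 (dimension).** Let $\mu(w)$ be the set of positions of $w$ that are covered in $\kappa w\kappa$ by a match of $\bar L$. This function is type-invariant. The *dimension* of the pattern is

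$$d=\sup\{\,|\operatorname{supp}\mu_u| : u\text{ generic}\,\}.$$

The two blockers make $\mu(w)$ independent of the surrounding stream. Thm. IV.5 will show that finiteness of $d$ does not depend on the choice of $\kappa$, and that for bounded duration its value does not either.

The *shape* of a generic word $uz$ consists of its letters, the integer parts of its timestamps, and the order of their phases. The shape determines the type. A *witness* for a nonzero phase $x$ of $u$ is a future $z$ such that

- $uz$ is generic;
- $x$ is adjacent, in the order of phases, to the phase $y$ of an event of $z$;
- exchanging $x$ and $y$ in that order changes $\mu$.

The exchange can be carried out by moving only that event of $z$.

**Lemma IV.2.** For generic $u$, a nonzero phase belongs to $\operatorname{supp}\mu_u$ if and only if it has a witness.

Shortening a gap by an integer, so that it remains a gap, changes no phase and no type. We may therefore assume that all dwell times in $u$ and its witnesses are below $K+1$.

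### B. Lower Bounds

**Proposition IV.3.** Let the source be i.i.d. Let $u$ be generic with $m$ events, and suppose that $k\ge1$ of its phases have witnesses of length at most $r$. Then

$$\ln M(\varepsilon)\ \ge\ k\Bigl(\ell-(m+r)\ln\frac{2m+2}{\lambda}-\ln\frac{32\,k\,r!}{\theta^2}\Bigr).\tag{2}$$

The same bound holds for unsound filters whose total rate of wrong verdicts is at most $\varepsilon$.

**Theorem IV.4 (optimality).** For $\mathcal A_*$ and every i.i.d. source,

$$\ln M(\varepsilon)=\Bigl(\frac14+o(1)\Bigr)\frac{\ell^2}{\ln\ell}.$$

So, to leading order in $\ln M$, no mortal TA is harder to filter than this deterministic one-clock pattern.

### C. Classification

**Theorem IV.5 (classification).** Let the pattern be non-punctual and mortal, and let the source be i.i.d.

1. $M(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $d<\infty$.
2. If the pattern has bounded duration, then $d$ is computable from $\mathcal A$ and the duration bound, and

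$$M(\varepsilon)=\begin{cases}\varepsilon^{-d+o(1)}&\text{if }d<\infty,\\[2pt] \exp\bigl(\Theta(\ell^2/\ln\ell)\bigr)&\text{if }d=\infty.\end{cases}$$

**Example IV.6.** The pattern "$\mathtt b$ directly follows $\mathtt a$ within less than two time units" has dimension $0$. Now take distinct letters and the pattern $\mathtt a_1\cdots\mathtt a_n\,\mathtt c\,\mathtt b_1\cdots\mathtt b_n$, where each $\mathtt b_i$ comes less than one time unit after $\mathtt a_i$. Only the phases of the $\mathtt a_i$ in the current partial match can matter. Just after $\mathtt c$ all of them can have witnesses, so the dimension is $n$. Hence every natural number occurs as an exponent.

**Theorem IV.7 (undecidability).** Given a TA with strict guards that is promised to be mortal, it is undecidable whether $d<\infty$. Equivalently, it is undecidable whether $M(\varepsilon)$ is polynomially bounded on i.i.d. sources.

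## V. Related Work

The filter model is that of Waga and Hasuo [1]. Deterministic overapproximations of TAs are constructed in [3], [10], and exact determinization up to a bounded word length in [11]. These works do not relate size to error probability. Češka et al. [12] reduce untimed automata under a probabilistic error measure for network filtering. Ganardi, Hucke and Lohrey [15] prove gaps in the worst-case space complexity of untimed sliding-window problems.

The closest quantitative result is due to Aurzada, Dereich, Scheutzow and Vormoor [4]. They show that the best codebook of size $e^r$ for a Poisson path on a fixed interval has mean $L^1$ error $\exp(-(1+o(1))\sqrt{2r\ln r})$. Inverting this gives the same expression $\ell^2/(4\ln\ell)$, and the idea of using less accuracy when there are more jumps comes from there. Their encoder sees the whole path. Ours must update its state online, run forever, and be sound on every input. Our lower bound concerns only the verdicts of a fixed pattern, which can be much cheaper than the path. Its volume argument is standard in quantization [13]. Dimension-like exponents for finite-state predictors appear in [14].

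Timed automorphisms and supports of residuals were used to characterize deterministic timed languages by Bojańczyk and Lasota [5] and by Clemente, Lasota and Piórkowski [6]. Least supports are treated in [7]. Our decision procedure uses the folding of bounded time onto a unit interval from Ouaknine, Rabinovich and Worrell [8], and a pumping argument in the style of Weber and Seidl [16]. Thm. IV.7 rests on the work of Henzinger and Raskin [9].

## VI. Conclusions and Future Work

On the sources considered here, the failure of determinization puts no floor under the false-pass rate of Moore-machine filters for mortal patterns. We determined the worst-case state cost to leading order in the exponent. For non-punctual patterns of bounded duration on i.i.d. sources, we classified that cost pattern by pattern.

The results are asymptotic, and the lower-order terms depend on the pattern and the source. We have not implemented the filters. We leave open the exponents of punctual patterns and the leading constant for a general bounded-duration pattern of infinite dimension.

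## Appendix: Omitted Proofs

### A. Proof of Lemma II.1

(1) The timestamps of $u$ and $u'$ in $[-K,0]$ have the same indices, the same integer parts and the same order of phases, including ties. So some $\pi\in G$ maps the former to the latter. Compare $uz$ with $u'(\pi z)$. Pairs of past timestamps agree because $u\sim u'$. Pairs of timestamps that are both at least $-K$ are related by $\pi$. All remaining pairs are more than $K$ apart in both words.

(2) If $\pi$ fixes the phases of the timestamps of $u$ in $(-K,0)$, then $u(\pi z)\sim uz$. So these phases support $F=f_u$. It remains to show that if $X$ and $Y$ support $F$ and $x\in X\setminus Y$, then $X\setminus\{x\}$ supports $F$. A support of minimum size is then contained in every other.

Let $I$ be the component of $(0,1)\setminus(X\setminus\{x\})$ containing $x$, and put $X_y=(X\setminus\{x\})\cup\{y\}$ for $y\in I$. An element of $G$ that fixes $F$ maps supports of $F$ to supports of $F$. Moving $x$ slightly while fixing $(X\cup Y)\setminus\{x\}$ therefore shows that $X_{x'}$ is a support for some $x'\ne x$. Each $y\in I$ is the image of $x$ under an element fixing $X_{x'}$, or the image of $x'$ under an element fixing $X$. So every $X_y$ is a support.

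Now let $\pi$ fix $X\setminus\{x\}$. Choose $y\in I$ below both $x$ and $\pi(x)$, and choose $\rho$ fixing $X_y$ with $\rho(x)=\pi(x)$. Both $\rho$ and $\rho^{-1}\pi$ fix a support, so $\pi F=F$.

(3) We have $\operatorname{supp}\pi F=\pi(\operatorname{supp}F)$. If $\pi F$ and $\pi'F$ have the same least support, the increasing maps $\pi$ and $\pi'$ agree on $\operatorname{supp}F$. Hence $\pi F=\pi'F$. ∎

### B. Proof of Lemma II.2

Write $e=(a,\delta)$ and $F=f_u$.

(1) The support is empty by Lemma II.1(2). The type of $(\pi u)ez$ depends on neither $\pi$ nor $\delta>K$.

(2) Let $\pi$ fix all candidates. The map $\tilde\pi(t)=\delta+\pi(t-\delta)$ fixes $0$, $\delta$ and $X$, so it lies in $G$ and fixes $F$. Since $\tilde\pi(ez)=e(\pi z)$, we get $F'(\pi z)=F'(z)$. Thus the candidates support $F'$.

Suppose that $F_1$ and $(a,\delta_1)$ have the same listed data. Choose $\sigma\in G$ with $\sigma X=\operatorname{supp}F_1$ and $\sigma(\delta)=\delta_1$. Then $\sigma F=F_1$ by Lemma II.1(3). The map $t\mapsto\sigma(t+\delta)-\delta_1$ lies in $G$. It sends $F'$ to $F_1'$ and each candidate to the corresponding candidate. ∎

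### C. Proof of Prop. III.5

(1) By Lemma II.2 and induction, after reading $v$ we have $\Phi_v\in O$, and the $i$-th point of $\operatorname{supp}\Phi_v$ lies in $I_i$. This does not require $v$ to be generic.

(2) By Lemma II.1(1), $|\mathcal O|$ is at most the number of open types of length at most $2N$, which is exponential in $N$. An orbit with support size $k\le2N$ contributes at most $(4/\eta_k)^k$ states.

(3) Consider step $n+1$. Let $m$ be the number of indices $0\le i<n$ with $\tau_n-\tau_i<2K$. The density bound gives $\Pr[m\ge j]\le(2KB)^j/j!$. We may assume that the stream is generic.

Each interval stored after step $n$ descends from a point created at some step $i+1$. It locates a support point, namely the phase of $\tau_i$. Phases are distinct, so Lemma II.1(2) gives $\tau_n-\tau_i<K$. The interval has therefore been enlarged $n-i\le m$ times. At each of those steps all support points came from timestamps in $(\tau_n-2K,\tau_n)$, so there were at most $m$ of them. The sequence $k!/R^k$ first decreases and then increases. Hence the interval has length at most

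$$4^m\max_{k\le m}\eta_k\le4^m\eta\,(1+m!/R^m).$$

There are at most $m$ intervals. Given the past, the probability that $\delta\le K$ and $\{\delta\}$ lies in a given interval of length $w$ is at most $KBw$. So the collision probability is at most

$$KB\eta\sum_{j\ge0}j\,4^j\Bigl(1+\frac{j!}{R^j}\Bigr)\frac{(2KB)^j}{j!}=KB\eta\sum_{j\ge0}j\Bigl(\frac{(8KB)^j}{j!}+2^{-j}\Bigr)=O(\eta).\qquad∎$$

### D. Proof of Thm. III.6

*Soundness.* Suppose that event $k$ is masked. By Prop. III.5(1), the events $k-N,\dots,k-1$ form a blocker $y$, the events $k,\dots,k+N-1$ form a blocker $y'$, and $k$ is not covered within $yy'$. A match covering $k$ contains neither blocker, so it would lie within $yy'$. Hence there is none.

*Rate.* An uncovered event $k>N$ is masked unless $y$ or $y'$ is not a blocker, or the tracker fails during $yy'$. The residual $\Phi_v$ depends only on the last $2N$ events of $v$, so there is no overflow on a generic stream. The false-pass rate is thus at most $2\beta_N+2CN\eta$. By (1), this is at most $\varepsilon$ for some $N=O(\ell)$ and $\eta=\Theta(\varepsilon/N)$.

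*Size.* Put $\ell'=\ln(1/\eta)=\ell+O(\ln\ell)$. By Prop. III.5(2) and $k!\ge(k/e)^k$, the logarithm of the number of states is at most

$$O(\ell)+\max_{k\ge1}\ k\bigl(\ell'-k\ln(k/(eR))\bigr).$$

For $k\le\ell/\ln^2\ell$ the term is at most $o(\ell^2/\ln\ell)$. For larger $k$ we have $\ln(k/(eR))\ge h$, where $h=(1-o(1))\ln\ell$ does not depend on $k$. The term is then at most $k(\ell'-kh)\le\ell'^2/(4h)$, as required.

*Computability.* Whether a rational word is a blocker is a TA emptiness problem, which is decidable [2]. So $\Phi$ is computable on rational words. For $|z|\ge2N$, the value $\Phi_v(z)$ does not depend on $v$. Equality of two residuals can therefore be tested on finitely many futures: one for each choice of at most $2N$ letters, of integer parts (with shortened gaps), and of an ordering of phases relative to both pasts.

A phase lies outside the least support exactly when moving it slightly leaves the residual unchanged. So supports are computable, and orbits can be compared using Lemma II.1(3). Finally, the transition from a given state changes with $\delta$ only at finitely many dyadic rationals. ∎

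### E. Proof of Thm. III.7

Call a word *dead* if it is not a prefix of a word of $L$. This property is type-invariant and is preserved by extension. Let $U$ be the set of words of open type that end with a gap. It is closed under concatenation. After $u\in U$, every clock in every run is $0$ or exceeds $K$. So the sets $\{z:uz\in L\}$ for $u\in U$ take finitely many values, represented by $u_1,\dots,u_m$.

Suppose that for every $u\in U$ there is $v\in U$ with $uv$ dead. Choose $v_1,\dots,v_m\in U$ successively so that $u_iv_1\cdots v_i$ is dead, and put $v=v_1\cdots v_m$. Then $uv$ is dead for all $u\in U$.

Let $g$ be a gap. The word $gv$ has open type and the pattern is not mortal, so $xgvz\in L$ for some $x$ and $z$. By non-punctuality there is a nearby generic word $x'g'v'z'\in L$ with $g'v'\sim gv$. But $x'g'\in U$, so $x'g'v'\sim x'g'v$ is dead. This is a contradiction.

Hence there is $u\in U$ such that $uv$ is not dead for any $v\in U$. By appending a gap, the same holds for every $v$ of open type. Almost surely the stream is generic and contains a factor of the type of $u$. At every later moment, the segment starting with that factor can still be extended to a match. A sound filter must therefore pass every event after that factor. ∎

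### F. Proof of Lemma IV.2

Let $X$ be the set of nonzero phases of $u$. If $x$ has a witness, the exchange is realized by applying to $z$ an element of $G$ that fixes $X\setminus\{x\}$. So $X\setminus\{x\}$ is not a support, and $x\in\operatorname{supp}\mu_u$.

Conversely, let $x\in\operatorname{supp}\mu_u$. Some $\pi$ fixing $X\setminus\{x\}$ satisfies $\mu_{\pi u}\ne\mu_u$. Name the words $u$ and $\pi u$ as $u_1,u_2$ so that $p\in\mu(u_1z)\setminus\mu(u_2z)$ for some $p$ and $z$.

We first make $z$ generic. The match covering $p$ is a limit of generic words of $L$, and the type of $\kappa$ is open. So there are generic words $u'z'$ arbitrarily close to $u_1z$ with $p\in\mu(u'z')$. Since $u_1$ is generic, $u'=\sigma u_1$ for a piecewise linear $\sigma\in G$ close to the identity. Replace $z$ by $\sigma^{-1}z'$, and perturb it slightly so that $u_2z$ is generic as well. Then $p\in\mu(u_1z)$ still holds. So does $p\notin\mu(u_2z)$, because $\bar L$ is closed.

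Now slide the single timestamp in which $u$ and $\pi u$ differ from one value to the other, keeping $z$ fixed. The shape changes only when its phase crosses the phase of an event of $z$, and these crossings occur one at a time. One of them changes $\mu$. Just before that crossing, apply an element of $G$ that fixes $X\setminus\{x\}$ and returns the sliding phase to $x$. The image of $z$ is a witness. ∎

### G. Proof of Prop. IV.3

Consider a filter with $M$ states, any buffer size, and a rate of wrong verdicts at most $\varepsilon$.

*A family of inputs.* Put $h=1/(2m+2)$ and $J_s=((2s-1)h,\,2sh)$ for $s=1,\dots,m$. The complement of these intervals in $(0,1)$ consists of intervals of length at least $h$. For $x\in\prod_sJ_s$, let $u(x)$ be the word with the shape of $u$ and the nonzero phases $x_1<\dots<x_m$.

Let $P$ be the set of indices of the $k$ given phases. For $s\in P$, take a witness of length $r_s\le r$. Let $z_s(y,\omega)$ have its letters and integer parts, with the distinguished phase $y\in J_s$. The other phases $\omega$ lie outside all the $J_t$, in the order prescribed by the witness. The admissible $\omega$ form a set of volume at least $h^{r_s-1}/(r_s-1)!$, which does not depend on $x$ or $y$. There is a position $i_s$ that belongs to $\mu(u(x)z_s(y,\omega))$ in exactly one of the two cases $y<x_s$ and $y>x_s$.

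Fix $n$ and consider streams

$$w\ \kappa'\ u(x)\ z_s(y,\omega)\ \kappa''\ w',\qquad |w|=n,\quad \kappa',\kappa''\in\mathcal K.$$

Almost surely, event $n+|\kappa|+i_s$ is covered if and only if $i_s\in\mu(u(x)z_s(y,\omega))$.

*Errors within the family.* Fix $w$, $\kappa'$ and the coordinates $x_t$ with $t\notin P$. Rescale the other coordinates to the cube $(0,1)^k$. Colour each point by the state reached after $u(x)$, together with those verdicts on the $k$ positions $i_s$ that have already been issued. There are at most $2^kM$ colours. Given the colour, the verdict on $i_s$ depends only on $(y,\omega,\kappa'',w')$.

Let $e_s(x)$ be the probability that this verdict is wrong, when $y$ and $\omega$ are uniform and $\kappa''w'$ is drawn from the source conditioned on $\kappa''\in\mathcal K$. This distribution does not depend on $x$, because the source is i.i.d. If $x$ and $x'$ have the same colour and $y$ lies between $x_s$ and $x_s'$, one of the two verdicts is wrong. With $e=\sum_se_s$ we get

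$$e(x)+e(x')\ge\sum_{s\in P}|x_s-x'_s|\ge\|x-x'\|_\infty .$$

Let $V$ be a colour class of volume $q>0$. For each $x$, at least half of $V$ lies at distance at least $q^{1/k}/4$ from $x$. Integrating over $V\times V$ gives $\int_Ve\ge q^{1+1/k}/16$. Summing over the colours and using convexity,

$$\int_{(0,1)^k}e\ \ge\ \frac{(2^kM)^{-1/k}}{16}=\frac{M^{-1/k}}{32}.$$

*Probability of the family.* The change of variables from phases to dwell times preserves volume, and all dwell times of $u(x)z_s(y,\omega)$ are below $K+1$. So these events have joint density at least $\lambda^{m+r_s}$ in $(x,y,\omega)$. Each of the two blockers has probability at least $\theta$. Therefore

$$\sum_{s\in P}\Pr[\text{wrong verdict on event }n+|\kappa|+i_s]\ \ge\ \theta^2\,\frac{(\lambda h)^{m+r}}{r!}\cdot\frac{M^{-1/k}}{32}.$$

Averaging over $n$ shows that the right side is at most $k\varepsilon$. Taking logarithms gives (2). ∎

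### H. Proof of Thm. IV.4

The pattern has strict guards and bounded duration, so Thm. III.6 gives the upper bound. For the lower bound, let $\kappa$ consist of two gaps with letter $\mathtt c$. Let $u$ be generic with letters $\mathtt a^{k+1}$, occurring at $-1<t_1<\dots<t_{k+1}=0$. Let $z$ consist of $\mathtt b$ at $y_1$ and $\mathtt c$ at $y_2$, where $0<y_1<y_2<1$.

This $\mathtt c$ is covered exactly when $y_1<t_i+1<y_2$ for some $i\le k$. Placing $y_1$ and $y_2$ closely around the phase $t_i+1$ gives a witness for it. So (2) applies with $m=k+1$ and $r=2$:

$$\ln M(\varepsilon)\ge k\,(\ell-k\ln k-O(k)).$$

Take $k=\lfloor\ell/(2\ln\ell)\rfloor$. ∎

### I. Proof of Thm. IV.5

If $1\le k\le d$ with $k$ finite, then Lemma IV.2 and (2) give $M(\varepsilon)=\Omega(\varepsilon^{-k})$. It remains to prove the upper bounds for finite $d$ and, for bounded duration, computability and the gap.

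**Step 1: a filter for finite dimension.** Put $\Phi(v)=\mathsf{mask}$ if $|v|\ge N$ and $|v|-N+1\notin\mu(vz)$ for all $z$. Otherwise put $\Phi(v)=\mathsf{pass}$. By Lemma II.1(1), $\Phi$ is type-invariant. Each $\pi\in G$ maps the extensions of $z$ bijectively to those of $\pi z$. So if $\pi$ fixes $\mu_v$, it fixes $\Phi_v$. Hence the tracker for $\Phi$ has $D\le d$.

The filter starts in a *waiting mode*, in which it outputs $\mathsf{pass}$ and reads blocks of $|\kappa|$ events. When a block $\kappa'$ lies in $\mathcal K$, it starts the tracker. On failure it returns to waiting. By Prop. III.5(2), it has $O(C^N\eta^{-d})$ states.

Suppose that it masks position $p=|v|-N+1$ after reading $\kappa'v$. A match covering $p$ cannot contain $\kappa'$. It would therefore lie in some $\kappa'vz$ and give $p\in\mu(vz)$, contrary to $\Phi(v)=\mathsf{mask}$. So the filter is sound.

Now let the stream be generic. Suppose that $v$ ends with $yy'$, where $|y|=|y'|=N$ and $y$ is a blocker. No match covering a position after $y$ begins before $y$, so $\Phi_v=\Phi_{yy'}$, and the orbit is in $\mathcal O$. Thus failure at a given step has probability at most $\beta_N+C\eta$.

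Given the past, a waiting period has expected length at most $|\kappa|/\theta$. So, apart from a fraction $O(N(\beta_N+\eta))$ of the indices $k$, one run of the tracker reads all the events $k,\dots,k+N-1$ without failing. If these events form a blocker and $k$ is passed, the match responsible lies in the part $\kappa'v$ of the stream already read. It is generic, so it belongs to $L$, and $k$ is covered. The false-pass rate is therefore $O(N(\beta_N+\eta))$.

Take $\eta$ to be a small multiple of $\varepsilon/N$. By (1), some $N=O(\ell)$ suffices, which gives $\varepsilon^{-O(1)}$ states and proves part 1. For bounded duration, $N=\lceil2\ell/\ln\ell\rceil$ gives $\beta_N\le\varepsilon^{2-o(1)}$ and $C^N=\varepsilon^{-o(1)}$. Hence $M(\varepsilon)\le\varepsilon^{-d-o(1)}$.

**Step 2: restriction to bounded time.** From now on the duration is bounded. Put $H=3K+1$. Let $z$ be a witness for the phase of a timestamp $t$ of $u$, with all dwell times below $K+1$. Let $t'$ be the timestamp moved in the exchange.

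The exchange changes only the comparison of $t'-t$ with one integer $c\le K$. So $t'\in(0,K)$ before and after it. A position $p$ whose coverage changes lies in a match containing the event at $t'$, and so occurs in $(-K,2K)$. Every match covering $p$ then consists of events in $(-2K,3K)$.

Delete the events of $uz$ outside this range. The coverage of $p$ is unaffected, before and after the exchange. Indeed, the events of $\kappa$ that replace deleted ones lie at times at most $-2K$ on the left, and beyond a gap on the right. The truncation of $u$ does not depend on $t$, and all remaining timestamps lie in $(-H,H)$.

Thus, in the definition of $d$, it suffices to consider pasts with timestamps in $(-H,0]$. Truncating only $z$ shows that their support points have witnesses with events in $(0,H)$.

**Step 3: folding.** Encode the shape of such a generic word $uz$ by listing its timestamps in increasing order of phase. Label each with its integer part and its letter, using a special symbol for $\tau_0$. The alphabet is finite. The timestamps of $u$ are the first listed one and those with negative integer part; we record this in the labels too.

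Each comparison $t'-t<c$, including $c=0$, is determined by the two labels and the order of the two positions. Acceptance of a factor by $\mathcal A$ is therefore definable in monadic second-order logic (MSO): guess the transitions, define the last reset of each clock, and check the guards. Among the events of the two copies of $\kappa$, only the fixed gap event at $\tau_0$ can share a match with an event of $uz$. On open types, $\bar L$ and $L$ agree. So membership in $\mu(uz)$ is MSO-definable, and so is membership after exchanging two adjacent positions.

MSO-definable sets of finite words are effectively regular [17]. Hence the codes of $uz$ with one marked phase of $u$ for which $z$ is a witness form a computable regular language $W$. Erasing the positions of $z$ gives a regular language $W'$. By Lemma IV.2 and Step 2, a marked code of $u$ lies in $W'$ exactly when the marked phase is in $\operatorname{supp}\mu_u$. Call such a position *markable*. By removing loops of an automaton for $W$ within the erased stretches, we see that every markable position has a witness of length $O(|u|)$.

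**Step 4: the gap.** Let $\chi$ be a morphism to a finite monoid $S$ that recognizes $W'$. Suppose that some code has more than $|S|^2$ markable positions. Two of them have the same pair of images under $\chi$ of the prefix before the position and the suffix starting at it. So the code factors as $\alpha\xi\gamma$, where $\xi$ begins with a markable position and

$$\chi(\alpha\xi)=\chi(\alpha),\qquad\chi(\xi\gamma)=\chi(\gamma).$$

Let $\hat\xi$ be $\xi$ with its first position marked. Then $\chi(\alpha\xi^i\hat\xi\xi^j\gamma)=\chi(\alpha\hat\xi\gamma)$ for all $i,j\ge0$. Thus $\alpha\xi^k\gamma$ is a code with at least $k$ markable positions, and $d=\infty$.

Moreover, (2) applies with $m,r=O(k)$. For a constant $C'$ and all $k\ge2$, it gives $\ln M(\varepsilon)\ge k(\ell-C'k\ln k)$. Taking $k=\lfloor\ell/(2C'\ln\ell)\rfloor$ yields $\ln M(\varepsilon)=\Omega(\ell^2/\ln\ell)$. Thm. III.6 gives the matching upper bound.

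If no code has more than $|S|^2$ markable positions, then $d\le|S|^2$. For each $k$, the existence of a code with $k$ markable positions is an MSO satisfiability question. Deciding it for $k\le|S|^2+1$ computes $d$. ∎

### J. Proof of Thm. IV.7

Henzinger and Raskin [9] prove that universality is undecidable under the robust semantics of TAs. That is, it is undecidable whether the language of a given TA $\mathcal B$ over an alphabet $\Gamma$ is dense in the set of finite timed words. Since $L(\mathcal B)$ is a union of types, it is dense exactly when it contains all generic words. Making the guards strict does not change acceptance of generic words, so we assume that they are strict.

Using fresh letters $\#,\mathtt a,\mathtt b,\mathtt c$, let $L$ consist of the words $\#\,v\,\#\,v'$ in which $v$ has letters in $\Gamma^*$, the word $v'$ has letters in $\mathtt a^+\mathtt{bc}$, and

$$v\in L(\mathcal B)\quad\text{or}\quad v'\in L(\mathcal A_*).$$

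The dwell times of the two $\#$'s are arbitrary. A TA with strict guards for $L$ is computable from $\mathcal B$. Two gaps with letter $\mathtt c$ form a blocker $\kappa$, so the pattern is mortal.

If $L(\mathcal B)$ is dense, then $\bar L$ consists of all words with letters in $\#\Gamma^*\#\mathtt a^+\mathtt{bc}$. So $\mu$ does not depend on timing, and $d=0$.

Otherwise, some open type is disjoint from $L(\mathcal B)$. Choose a generic word $u=\#\,v\,\#\,\mathtt a^{k+1}$ with $v$ in that type and with the $\mathtt a$'s within one time unit. The witnesses from the proof of Thm. IV.4 show that $|\operatorname{supp}\mu_u|\ge k$. This holds for every $k$, so $d=\infty$.

The statement about $M(\varepsilon)$ follows from Thm. IV.5(1). ∎
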